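# Optimal Sandwich approximation of univariate convex functions from function values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the piecewise linear upper and lower bounds that exact function values give for a continuous convex function on an interval. If the graph is known to lie in a triangle of area $A$ spanned on its chord, we prove that the smallest uncertainty area that $m$ further values can guarantee is exactly $2A/(m+\sqrt2)^2$. Explicit nodes attain this value, and neither adaptation nor randomization improves it. We then give derivative-free algorithms that reach accuracy $\delta$ on a fixed function with $(K+o(1))\delta^{-1/2}$ evaluations as $\delta\to0$. The constant $K$ is an explicit integral, and it cannot be lowered even by choosing the nodes with full knowledge of the function. For the uncertainty area and the Hausdorff distance no smoothness is assumed. For the maximum error we assume Hölder continuity.

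**Keywords:** approximation, convexity, minimax error, Sandwich algorithm.

## 1 Introduction

Optimal value functions and Pareto curves are often convex and expensive to evaluate, and their derivatives may be unavailable. A Sandwich algorithm encloses such a function between two piecewise linear bounds and adds evaluations until the bounds are close. The algorithms of Fruhwirth et al. (1989), Burkard et al. (1991) and Rote (1992) take their lower bound from tangents and converge quadratically. For the area between the bounds, Guérin et al. (2006) found the best possible method that uses tangents.

Siem et al. (2007) replaced the tangents by extended chords, so that function values suffice. They proved quadratic convergence of the area when the first derivative is bounded, and of the maximum error and the Hausdorff distance when the second derivative is bounded. Under weaker assumptions they proved linear convergence. Their estimates come from equidistant nodes and have no matching lower bounds. Later work determined orders of convergence: Simchowitz et al. (2018) for individual functions, up to logarithmic factors, and Bonito et al. (2026) for classes of functions, up to constants.

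This paper determines how many function values are needed, including the constant.

First, we solve the worst-case problem for the area. Given an initial triangle of area $A$, the optimal guarantee after $m$ evaluations is $2A/(m+\sqrt2)^2$, for every $m$ and every shape of the triangle (Theorem 1). Asymptotically, this is half of what the optimal tangent method guarantees when its derivatives are simulated by finite differences.

Second, we solve the problem for each individual continuous convex function $y$ as the tolerance $\delta$ tends to zero. Let $y''$ be its second derivative, which exists almost everywhere, and put

$$K_1=\frac12\Big(\int (y'')^{1/3}\Big)^{3/2},\qquad K_\infty=\int\Big(\frac{y''}{2}\Big)^{1/2},\qquad K_H=\int\Big(\frac{y''}{2\sqrt{1+y'^2}}\Big)^{1/2}. \tag{1}$$

For the area, the maximum error and the Hausdorff distance respectively, every set of nodes with error at most $\delta$ has at least $(K-o(1))\delta^{-1/2}$ elements, where $K$ is the corresponding constant (Theorem 2). Our algorithms attain this number without knowing $y$, provided in the case of the maximum error that $y$ is Hölder continuous (Theorems 3 and 4). So if $y''$ is not zero almost everywhere, they use $1+o(1)$ times the smallest possible number of evaluations.

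Section 2 describes the bounds and Section 3 the algorithms. Section 4 compares the results with earlier ones and contains the proofs. Section 5 evaluates the constants in an example, and Section 6 concludes.

## 2 Approximating convex functions

### 2.1 Bounds based on function values

Let $y:[a,b]\to\mathbb R$ be continuous and convex, and known at the nodes $a=x_0<x_1<\dots<x_{m+1}=b$. We count the $m$ interior nodes. We allow prior *slope bounds* $\sigma_-\le y'_+(a)$ and $\sigma_+\ge y'_-(b)$. The values $\sigma_\pm=\pm\infty$ mean that nothing is known. If $m=0$, we require at least one of them to be finite.

Let $h_i=x_{i+1}-x_i$, and let $s_i$ be the slope of the chord over $[x_i,x_{i+1}]$. Put $s_{-1}=\sigma_-$, $s_{m+1}=\sigma_+$ and $d_i=s_i-s_{i-1}\ge0$. The upper bound $u$ consists of the chords. The lower bound $l$ on an interval is the maximum of the two extended neighbouring chords, with the slope bounds taking their place at the ends. Thus

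$$u(x)-l(x)=\min\{d_i(x-x_i),\ d_{i+1}(x_{i+1}-x)\}\qquad(x_i<x<x_{i+1}). \tag{2}$$

These are the bounds of Siem et al. (2007, Theorem 1). They enclose a triangle $T_i$, which has a vertical side if $d_i$ or $d_{i+1}$ is infinite. We call its vertex opposite the chord the *apex*. Its vertical height and its area are

$$h_iF(d_i,d_{i+1})\quad\text{and}\quad\tfrac12h_i^2F(d_i,d_{i+1}),\qquad F(d,d')=\frac{dd'}{d+d'}, \tag{3}$$

with $F(0,0)=0$ and $F(\infty,d)=F(d,\infty)=d$. The function $F$ is at most $\min\{d,d'\}$ and is 1-Lipschitz in each variable.

### 2.2 Error measures

We use three error measures.

1. The *uncertainty area* $E^1$ is the total area of the triangles.
2. The *maximum error* $E^\infty$ is the largest vertical height of a triangle.
3. The *Hausdorff distance* $E^H$ is the largest distance from an apex to its chord. On each interval this is the Hausdorff distance between the chord and the other two sides, a vertical side included.

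On each interval the Hausdorff distance is at most the maximum error.

**Lemma 1.** *(a) With $z_{-1}=a$, $z_{m+1}=b$ and $\infty\cdot0=0$,*

$$E^1=\min_{\substack{z_i\in[x_i,x_{i+1}]\\ 0\le i\le m}}\ \sum_{i=0}^{m+1}\frac{d_i}{2}\Big[(x_i-z_{i-1})^2+(z_i-x_i)^2\Big]. \tag{4}$$

*(b) If nodes are added, or a neighbouring chord is replaced by a one-sided tangent, every new triangle lies in an old one. In particular, the errors of an interval that is not subdivided do not increase.*

*Proof.* For (a), bound (2) by its first term to the left of $z_i$ and by its second term to the right, and integrate. Equality holds when $z_i$ is the abscissa of the apex.

For (b), consider a new triangle over a part of $[x_i,x_{i+1}]$. It lies below the old chord. Its two lower sides start in $T_i$ and have slopes in $[s_{i-1},s_{i+1}]$. Hence its left side stays above the old left side, and its right side above the old right side. $\square$

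## 3 Iterative strategies

### 3.1 Nodes for a single triangle

Suppose that $y(a)$, $y(b)$ and the slope bounds give a triangle of positive area. Write the abscissa of its apex as $a+\alpha(b-a)$, with $0\le\alpha\le1$.

> **Algorithm 1** (a budget of $m$ evaluations)
>
> Put $\theta=m+\sqrt2$, $\ \varphi(t)=2\alpha t+(1-2\alpha)t^2$, and $\tau_i=(i+1/\sqrt2)/\theta$ for $0\le i\le m$.
>
> Evaluate $y$ at $x_i=a+\tfrac12(b-a)\big(\varphi(\tau_{i-1})+\varphi(\tau_i)\big)$ for $1\le i\le m$.

### 3.2 Strategies for a prescribed accuracy

The next two algorithms are stated for $[0,1]$. Scaling both axes by the same factor reduces any interval to this case. Given a tolerance $\delta\in(0,1)$, put $M=2\lceil\delta^{-1/4}\rceil$. The intervals between consecutive points $j/M$ are called *cells*.

> **Algorithm 2** (uncertainty area)
>
> 1. Evaluate $y$ at $j/M$ for $0\le j\le M$, and at $j/M+1/M^2$ for $0<j<M$.
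> 2. Compute the areas $A_j$ of the resulting triangles, and $S=\sum_jA_j^{1/3}$.
> 3. Apply Algorithm 1 to each triangle with $A_j>0$, with budget $m_j=\lfloor(2S/\delta)^{1/2}A_j^{1/3}\rfloor$.

For the other two measures every interval has to meet the tolerance. We subdivide each cell with a safety margin $\eta$ and repair failures by bisection. The margin grows with the number $R$ of repairs made so far.

> **Algorithm 3** (maximum error or Hausdorff distance)
>
> 1. Evaluate $y$ at $j/M$ for $0\le j\le M$. Record the error $e_J$ of each cell $J$. Set $R:=0$.
> 2. For each cell $J$, from left to right:
>    - Set $\eta:=\min\{1,R\sqrt\delta\}$ and $n_J:=\max\{1,\lceil(\sqrt{e_J}+\eta/M)/\sqrt\delta\,\rceil\}$.
>    - Divide $J$ into $n_J$ equal parts and evaluate $y$ at the new nodes.
>    - While an interval in $J$ has error greater than $\delta$, evaluate $y$ at its midpoint and set $R:=R+1$.

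## 4 Convergence

### Sandwich algorithms

For $n$ equidistant points in $[0,1]$, put $D=y'_-(1)-y'_+(0)$ and $V=\max y-\min y$. Theorems 3–5 of Siem et al. (2007) bound the area by $V/(n-1)$ and by $D/(2(n-1)^2)$. They bound the other two errors by $D/(n-1)$ and by $\|y''\|_\infty/(n-1)^2$. Their Corollary 1 transfers these orders to interval bisection.

The closest predecessor of our Theorem 1 is the result of Guérin et al. (2006). In our notation, it says that the optimal worst-case area after $m$ evaluations of both a value and a subgradient is $A/(m+1)^2$. Guérin et al. (2014) treat other $L^p$ norms with the same information. A difference quotient can stand in for each subgradient. With an even number $m$ of values, this gives $4A/(m+2)^2$ in the limit of small differences.

### Approximation theory

Glinkin (1984) and Novak (1993) studied optimal quadrature of convex functions from function values. The error of a quadrature rule is a different quantity from $E^1$, because $l$ is in general not convex. Bonito et al. (2026) obtain the order $n^{-2}$ for $L^1$ recovery of bounded univariate convex functions, as a special case of multivariate results. Simchowitz et al. (2018) match a function-specific lower bound in the maximum norm up to logarithmic factors, and they also allow noise.

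Integrals such as those in (1), and the idea of spacing nodes according to their integrands, are classical in the approximation of a *known* convex curve by polygons. See McClure and Vitale (1975), and Ludwig (1999) for curves without smoothness. In our problem the curve is unknown, and the error on an interval depends on the neighbouring nodes as well.

### The exact worst-case area

Our lower bounds rest on an inequality for single nodes on a parabola $x^2/2+\text{const}$. Suppose that the line through the $i$-th chord meets this parabola in two points. Their abscissae are then $s_i\pm k_i$ for some $k_i>0$. Take the minimizing $z_i$ in (4), put $\zeta_i=z_i-s_i$, and define

$$c_i=\frac{d_i}{2}\Big[(x_i-z_{i-1})^2+(z_i-x_i)^2\Big]+k_{i-1}\zeta_{i-1}-k_i\zeta_i .$$

At the first and the last node, the term of the missing chord is omitted. The added terms telescope, so $\sum_ic_i=E^1$. Completing the square gives

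$$\frac d2(v+\zeta)^2-k\zeta\ \ge\ kv-\frac{k^2}{2d}\qquad(d>0). \tag{5}$$

Put $\psi(k)=\frac14(k-\frac12)^2$.

**Lemma 2.** *(a) If $x_i$ is an interior node and $x_i=s_{i-1}+k_{i-1}=s_i-k_i$, then*

$$c_i+\tfrac12-\tfrac34d_i\ \ge\ \psi(k_{i-1})+\psi(k_i).$$

*(b) If $x_0=s_0-k_0$ and $\sigma_-=x_0$, then $d_0=k_0$ and $c_0-\frac34d_0\ge k_0^2-\frac54k_0$. The same holds symmetrically at the last node.*

*(c) For $x^2/2$ on $[0,\ell]$, with slope bounds $0$ and $\ell$ and any $r$ interior nodes, $E^1\ge \ell^3/(4(r+2)^2)$.*

*Proof.* (a) Write $k=k_{i-1}$, $k'=k_i$, $d=d_i=k+k'$ and $e=k-k'$. We have $x_i-z_{i-1}=k-\zeta_{i-1}$ and $z_i-x_i=k'+\zeta_i$. Two applications of (5) give

$$c_i+\tfrac12-\tfrac34d\ \ge\ (k^2+k'^2)\Big(1-\frac1{2d}\Big)+\tfrac12-\tfrac34d=\frac{(d-1)^2}{2}+\frac{e^2}{2}\Big(1-\frac1{2d}\Big).$$

Since $\psi(k)+\psi(k')=((d-1)^2+e^2)/8$, it remains to show that $3(d-1)^2+e^2(3-2/d)\ge0$. This is clear for $d\ge2/3$. For $d<2/3$ we use $e^2\le d^2$, which bounds the expression below by $6d^2-8d+3>0$.

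(b) Here $c_0=\frac12k_0(k_0+\zeta_0)^2-k_0\zeta_0$, and (5) gives $c_0\ge k_0^2-k_0/2$.

(c) The area scales with $\ell^3$, so we may take $\ell=r+2$. Since $k^2-\frac54k\ge-\frac12$, parts (a) and (b) give $c_i+\frac12-\frac34d_i\ge0$ at all $r+2$ nodes. As $\sum d_i=\ell$, summation yields $E^1\ge\ell/4$. $\square$

**Theorem 1.** *Let the endpoint values and slope bounds define a triangle $T$ of area $A>0$, and let $m\ge0$.*

*(a) For every continuous convex function with these endpoint values and slope bounds, Algorithm 1 gives*

$$E^1\le\frac{2A}{(m+\sqrt2)^2}.$$

*(b) There is such a function, depending only on $T$ and $m$, for which every choice of at most $m$ interior nodes gives $E^1\ge2A/(m+\sqrt2)^2$.*

*Hence no adaptive or randomized method with $m$ evaluations has a better guarantee than Algorithm 1.*

*Proof.* For $m=0$ both statements read $E^1=A$, so let $m\ge1$. Put $\theta=m+\sqrt2$.

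(a) We may take $[a,b]=[0,1]$. Put

$$\beta=1-2\alpha,\qquad \kappa=\beta/\theta^2,\qquad w(x)=(\alpha^2+\beta x)/\theta^2,$$

and use the points $z_i=\varphi(\tau_i)-\kappa/2$, $0\le i\le m$, in (4). Substitution gives $z_0=\sqrt2\alpha/\theta$ and $1-z_m=\sqrt2(1-\alpha)/\theta$. Therefore $\frac12z_0^2=w(0)$ and $\frac12(1-z_m)^2=w(1)$.

For $1\le i\le m$ let $t_i=(\tau_{i-1}+\tau_i)/2$. Then $x_i=\varphi(t_i)+\kappa/4$, and

$$x_i-z_{i-1}=\frac{\alpha+\beta t_i}{\theta}+\frac\kappa2,\qquad z_i-x_i=\frac{\alpha+\beta t_i}{\theta}-\frac\kappa2 .$$

Both numbers are positive, because $\alpha+\beta t_i\ge\min\{t_i,1-t_i\}>1/\theta$. So the nodes increase and the $z_i$ are admissible. From $(\alpha+\beta t)^2=\alpha^2+\beta\varphi(t)$ we obtain

$$\tfrac12\big[(x_i-z_{i-1})^2+(z_i-x_i)^2\big]=\frac{\alpha^2+\beta\varphi(t_i)}{\theta^2}+\frac{\kappa^2}{4}=w(x_i).$$

Thus $E^1\le\sum_id_iw(x_i)$.

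Let $s=y(1)-y(0)$, and suppose first that both slope bounds are finite. Then $\sum d_i=\sigma_+-\sigma_-$, and summation by parts gives $\sum d_ix_i=\sigma_+-s=\alpha(\sigma_+-\sigma_-)$. Since $w$ is affine,

$$\sum_id_iw(x_i)=(\sigma_+-\sigma_-)\,w(\alpha)=\frac{(\sigma_+-\sigma_-)\alpha(1-\alpha)}{\theta^2}=\frac{2A}{\theta^2}.$$

If $\sigma_-=-\infty$, then $\alpha=0$, the term $i=0$ vanishes, and the sum equals $(\sigma_+-s)/\theta^2=2A/\theta^2$. The case $\sigma_+=\infty$ is symmetric.

(b) We begin with the triangle given by the endpoints $(0,0)$ and $(\theta,\theta^2/2)$ and the slope bounds $0$ and $\theta$. Its area is $\theta^3/8$, so we must prove $E^1\ge\theta/4$. Let $\Pi$ be the parabola $x^2/2+1/8$. Let $g$ agree with $\Pi$ on $[\frac12,\theta-\frac12]$ and continue along the tangents of $\Pi$ outside this interval. Then $g(x)=x/2$ on $[0,\frac12]$, and $g$ has the required endpoint values. The identity $g(\theta-x)=g(x)+\theta^2/2-\theta x$ makes the two ends symmetric.

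By Lemma 1(b) we may assume that there are exactly $m$ interior nodes. Call the left end *marked* if $(0,\frac12]$ contains a node. In that case we add the node $\frac12$, use the tangent slope $\frac12$ there, and discard all triangles to its left. We treat the right end likewise. These changes do not increase the area.

Number the remaining nodes $x_0<\dots<x_{r+1}$. Then $r$ plus the number of marked ends is at most $m$. If $r=0$, at least one end is marked, so every chord has an endpoint on $\Pi$. A chord from $(0,0)$ to a point of $\Pi$ with abscissa $x_1>\frac12$ meets $\Pi$ at $x_1$ and at $1/(4x_1)$. For this chord

$$x_1=s_0+k_0,\qquad s_0^2=k_0^2+\tfrac14 .$$

Together with the symmetric statement, this shows that Lemma 2(a) applies at all $r$ interior nodes.

If the left end is marked, then $s_0=k_0+\frac12$, and Lemma 2(b) gives

$$c_0+\tfrac12-\tfrac34s_0\ \ge\ k_0^2-\tfrac54k_0+\tfrac18\ \ge\ -\frac1{2\sqrt2}+\psi(k_0). \tag{6}$$

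The last step holds because $\frac34k^2-k+\frac1{16}\ge-\frac{13}{48}>-\frac1{2\sqrt2}$ for all $k$.

If the left end is not marked, we claim that

$$c_0-\tfrac34s_0\ \ge\ -\frac1{2\sqrt2}-\psi(k_0). \tag{7}$$

Write $s=s_0$ and $k=k_0$. Here $d_0=s$, so (5) and $s^2=k^2+\frac14$ give

$$c_0=\frac s2(s+\zeta_0)^2-k\zeta_0\ \ge\ ks-\frac{k^2}{2s}=\frac{s^3}{2}-\frac{(k-\frac12)^4}{2s}.$$

If $k\le1$, then $(k-\frac12)^2\le\frac14\le\frac s2$, so the last fraction is at most $\psi(k)$. Also $\frac12s^3-\frac34s\ge-\frac1{2\sqrt2}$, with equality at $s=1/\sqrt2$. This gives (7). If $k>1$, then $s>k>1$ and

$$ks-\frac{k^2}{2s}-\frac34s\ \ge\ k\Big(s-\frac12\Big)-\frac34s\ \ge\ \frac s4-\frac12\ \ge\ -\frac14,$$

which gives (7) again. By symmetry, (6) and (7) hold at the right end with $c_{r+1}$, $\theta-s_r$ and $k_r$ in place of $c_0$, $s_0$ and $k_0$.

Now add the inequalities for all nodes. A term $-\psi$ from an unmarked end is cancelled by the term $+\psi$ from the other endpoint of the same chord, which is an interior node or a marked end. Since $s_0+\sum_{i=1}^rd_i+(\theta-s_r)=\theta$, we obtain

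$$E^1+\frac m2-\frac34\theta\ \ge\ -\frac1{\sqrt2}.$$

With $m=\theta-\sqrt2$, this is $E^1\ge\theta/4$.

For a general $T$, apply the affine map that sends the two endpoints and the apex of this triangle to those of $T$. Every tangent direction of $g$ is a strictly positive combination of the directions of the two lower sides. So the image of the graph of $g$ is again the graph of a continuous convex function, even if $T$ has a vertical side. The map preserves chords, their extensions and ratios of areas, and (b) follows. $\square$

For $m=1$, Theorem 1 reduces the area of a triangle by the factor $6-4\sqrt2\approx0.343$, and no smaller factor can be guaranteed. Theorem 6 of Siem et al. (2007) gives the factor $1/2$ for bisection.

### A lower bound for every function

From now on $[a,b]=[0,1]$ and $t(x)=\min\{x,1-x\}$. Call $x\in(0,1)$ *regular* if

$$y'_\pm(x+\xi)=y'(x)+y''(x)\,\xi+o(\xi)\qquad(\xi\to0). \tag{8}$$

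Almost every point is regular, by Lebesgue's theorem on the differentiability of monotone functions. Put $\omega=1$ for the maximum error and $\omega=\sqrt{1+y'^2}$ for the Hausdorff distance. With $\rho=(y''/(2\omega))^{1/2}$, the corresponding constant in (1) is $\int\rho$.

For $*\in\{1,\infty,H\}$, let $N_*(\delta)$ be the smallest number of interior nodes for which $E^*\le\delta$. These nodes may depend on $y$ in any way, and the slope bounds are arbitrary but fixed.

**Theorem 2.** *For every continuous convex $y$ and each of the three error measures,*

$$\liminf_{\delta\to0}\sqrt\delta\,N_*(\delta)\ge K_*.$$

*This includes the case $K_*=\infty$.*

*Proof.* Suppose that, along a sequence $\delta\to0$, there are node sets with $E^*\le\delta$ and at most $c/\sqrt\delta$ interior nodes. We show that $c\ge K_*$.

Fix $\Lambda>0$ and put $\ell=\Lambda\sqrt\delta$. For $0<x<1-\ell$, let $r(x)$ be the number of nodes in $(x,x+\ell)$. Then

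$$\int_0^{1-\ell}(r(x)+2)\,dx\le\Lambda c+2. \tag{9}$$

Add the nodes $x$ and $x+\ell$, and use the one-sided tangents there. Let $B(x)$ be the total area of the resulting triangles over $[x,x+\ell]$.

Let $x$ be regular. By (8), the slopes of all sides of these triangles differ by $o(\ell)$ from those obtained with the same nodes for the Taylor parabola at $x$. This estimate is uniform in the nodes. Since $F$ is Lipschitz and $\sum h_i^2\le\ell^2$, formula (3) shows that the two areas differ by $o(\ell^3)$. Hence, by Lemma 2(c), for each $\varepsilon>0$ and all sufficiently small $\delta$,

$$\big(B(x)/\ell^3+\varepsilon\big)\,(r(x)+2)^2\ \ge\ y''(x)/4. \tag{10}$$

*Area.* By Lemma 1(b), $B(x)\le\int_x^{x+\ell}(u-l)$. The integral of this majorant over $x$ is at most $\ell\delta=\ell^3/\Lambda^2$. Take cube roots in (10), and apply Fatou's lemma, Hölder's inequality and (9):

$$\int_0^1(y''/4)^{1/3}\le(\Lambda^{-2}+\varepsilon)^{1/3}(\Lambda c+2)^{2/3}.$$

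Letting $\varepsilon\to0$ and then $\Lambda\to\infty$ gives $K_1\le c$.

*Maximum error and Hausdorff distance.* At a regular point we have

$$B(x)\le\tfrac12\ell\delta\,(\omega(x)+o(1)).$$

For the maximum error this holds because each small triangle has height at most $\delta$. For the Hausdorff distance, each original triangle lies in a strip of width $\delta$, and hence so does each small triangle. Its area is then at most $\delta/2$ times its longest side. That side has length at most $h_i(\omega(x)+o(1))$, because all slopes tend to $y'(x)$.

Since $\varepsilon$ is arbitrary, (10) now gives $\liminf(r(x)+2)\ge\Lambda\rho(x)$. Fatou's lemma and (9) yield $\Lambda\int\rho\le\Lambda c+2$. Let $\Lambda\to\infty$. $\square$

We can now give the sharp constants in the two area estimates of Siem et al. (2007, Theorem 4).

**Corollary 1.** *Without slope bounds, there are $m$ interior nodes, independent of $y$, such that*

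*(a) $E^1\le D/(4m^2)$ for all continuous convex $y$ with $D<\infty$, if $m\ge1$.*

*There are also $m$ interior nodes, independent of $y$, such that*

*(b) $E^1\le4V/(m(m+2\sqrt2))$ for all continuous convex $y$, if $m\ge2$ is even.*

*As $m\to\infty$, no method achieves a smaller constant than $1/4$ in (a) or $4$ in (b).*

*Proof.* For (a), take $x_i=(i-\frac12)/m$ and $z_i=i/m$ in (4). The two end terms vanish, and $\sum_{i=1}^md_i\le D$.

For (b), let $m=2j$ and $\kappa=1/(2j(j+\sqrt2))$. On the left half take $z_i=\kappa i(i+\sqrt2)$ for $0\le i\le j$, and $x_i=(z_{i-1}+z_i+\kappa)/2$ for $1\le i\le j$. Reflect these points to the right half. The end terms in (4) vanish. For $1\le i\le j$, the coefficient of $d_i$ is

$$\kappa^2\big((2i-1+\sqrt2)^2+1\big)/4=\kappa x_i .$$

So $E^1\le\kappa\sum_{i=1}^md_i\,t(x_i)$. Writing $u$ as an affine function plus $\sum_{i=1}^m d_i(x-x_i)_+$ shows that

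$$\sum_{i=1}^md_i\,t(x_i)=u(0)+u(1)-2u(\tfrac12)\le2V, \tag{11}$$

and (b) follows.

For sharpness, apply Theorem 2 to $Dx^2/2$, which has $K_1^2=D/4$, and to $V(1-\sqrt{2t(x)})^2$, which has $K_1^2=4V$. $\square$

### Convergence rates

**Theorem 3.** *For every continuous convex $y$, the constant $K_1$ is finite. Algorithm 2 ends with $E^1\le\delta$, and it uses $(K_1+o(1))\delta^{-1/2}$ evaluations as $\delta\to0$.*

*Proof.* We have $m_j+\sqrt2\ge(2S/\delta)^{1/2}A_j^{1/3}$. So Theorem 1 and Lemma 1(b) give $E^1\le\sum_j\delta A_j^{1/3}/S=\delta$ if $S>0$. If $S=0$, then $E^1=0$. The number of evaluations is at most $2M+(2S^3/\delta)^{1/2}$. In view of Theorem 2, it suffices to show that $S\to\frac12\int(y'')^{1/3}<\infty$.

Consider first the grid of the points $j/M$ alone. For a cell $J$, let $d_J$ be the slope jump at its endpoint nearest to $\frac12$, and put $f=Md_J$ on $J$. Each grid point is used for at most two cells, so (11) gives $\int tf\le4V$. By Hölder's inequality, for every measurable set $B$,

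$$\int_Bf^{1/3}\le(4V)^{1/3}\Big(\int_Bt^{-1/2}\Big)^{2/3}.$$

Thus the functions $f^{1/3}$ are uniformly integrable.

After Step 1, each cell consists of one long interval and at most one short interval, of length $M^{-2}$. By Lemma 1(b) and (3), both triangles have height at most $d_J/M$. Their areas are therefore at most $f/(2M^3)$ and $f/(2M^4)$, respectively. The short intervals contribute at most $M^{-1/3}\int f^{1/3}$ to $S$, and this tends to zero.

The contribution of the long intervals is the integral of the step function that equals $MA_J^{1/3}$ on $J$, where $A_J$ is the area of the long triangle in $J$. This step function is at most $f^{1/3}$. Let $x$ be regular. For large $M$, the long interval in the cell of $x$ has two short neighbours. By (8), both of its slope jumps are $(y''(x)/2+o(1))/M$. Hence $M^3A_J\to y''(x)/8$. Vitali's convergence theorem completes the proof. $\square$

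For Algorithm 3 we need to control the error where the slope is unbounded. Below, $C$ denotes positive constants that depend only on $y$, and $P^\circ$ is the interior of $P$.

**Lemma 3.** *Let $y$ be continuous and convex. Consider the Hausdorff distance, or consider the maximum error and assume that $y$ is Hölder continuous. There are $h_0>0$, $\gamma\in(0,1]$ and a Borel measure $\nu$ on $(0,1)$ with*

$$\nu([\tau,1-\tau])\le C\tau^{\gamma-1}\qquad(0<\tau<\tfrac12)$$

*such that the following holds. If all intervals have length at most $h_0$, and $P$ is the union of two adjacent intervals of equal length, then each of the two has error at most*

$$C\min\{|P|\,\nu(P^\circ),\ |P|^\gamma\}.$$

*Proof.* Let the two intervals have length $h$ and chord slopes $s\le s'$. By (3), both triangles have height at most $h(s'-s)$, which is a second difference of $y$. We define $\nu$ by $\nu((p,q))=G(y'_-(q))-G(y'_+(p))$ for an increasing function $G$. Then $G(s')-G(s)\le\nu(P^\circ)$.

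For the maximum error, take $G(s)=s$ and let $\gamma$ be a Hölder exponent of $y$. The slopes $y'_\pm(x)$ lie between the chord slopes over $[x-t(x),x]$ and $[x,x+t(x)]$. Hence $|y'_\pm|\le Ct^{\gamma-1}$, and all assertions follow.

For the Hausdorff distance, take $G=\operatorname{arsinh}$ and $\gamma=\frac12$. The same comparison gives $|y'_\pm|\le V/t$, so $\nu([\tau,1-\tau])\le C\log(1/\tau)\le C\tau^{-1/2}$. Since $y'$ is monotone, there are $h_0$ and $Q$ such that every subinterval of length at most $4h_0$ has one of three properties:

- $|y'|\le Q$ on it;
- it lies in $(\frac12,1]$ and $y'\ge1$ on it;
- it lies in $[0,\frac12)$ and $y'\le-1$ on it.

Apply this to the union of $P$ and its neighbouring intervals. In the first case, $h(s'-s)\le Ch\min\{G(s')-G(s),1\}$.

In the second case, all sides of both triangles have slope at least $1$, so the horizontal line through an apex meets the chord. The horizontal distance is at most $h$, and also at most $h(s'-s)/s$. Moreover,

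$$\min\{1,s'/s-1\}\le2\log(s'/s)\le C\,(G(s')-G(s)).$$

This gives both bounds. The third case is symmetric. $\square$

**Theorem 4.** *Let $y$ be continuous and convex.*

*(a) For the Hausdorff distance, $K_H$ is finite. Algorithm 3 ends with $E^H\le\delta$, and it uses $(K_H+o(1))\delta^{-1/2}$ evaluations as $\delta\to0$.*

*(b) If $y$ is Hölder continuous with any positive exponent, the same holds for the maximum error, with $K_\infty$ in place of $K_H$.*

*Proof.* After a bisection, the errors of the two halves are bounded by a second difference of $y$. By uniform continuity, the algorithm therefore terminates. By Lemma 1(b), finished intervals keep an error of at most $\delta$. From now on, let $\delta$ be so small that $1/M\le h_0$.

Define $\lambda(dx)=t^{\gamma/2-1}dx$ and $\tilde\nu=t^{1-\gamma/2}\nu$. The measure $\lambda$ is finite. So is $\tilde\nu$, because the set $\{2^{-j-1}<t\le2^{-j}\}$ has $\tilde\nu$-mass at most $C2^{-j\gamma/2}$. If the length of an interval $I$ is at most twice its distance from $\{0,1\}$, then $t$ varies by at most a factor $3$ on $I$. In that case

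$$|I|\,\nu(I^\circ)\le3\lambda(I)\,\tilde\nu(I^\circ). \tag{12}$$

*Step 1: the estimated density.* Let $x$ be regular. Suppose that an interval containing $x$ and both its neighbours have the same length $h$, and let $h\to0$. By (8), both slope jumps are $y''(x)h+o(h)$, so the height of the triangle is $(y''(x)/2+o(1))h^2$. The slopes of all three sides tend to $y'(x)$. Hence the angles at the chord are eventually acute, and the Hausdorff distance is the altitude on the chord. For both measures,

$$\text{error}=(\rho(x)^2+o(1))\,h^2. \tag{13}$$

Put $\rho_\delta=M\sqrt{e_J}$ on each cell $J$. By (13), $\rho_\delta\to\rho$ almost everywhere.

Apply Lemma 3 to the union $P_J$ of $J$ and the cell that shares its endpoint nearest to $\frac12$. For a cell that contains neither $0$ nor $1$, this gives $\int_Jt^{1-\gamma/2}\rho_\delta^2\le C\tilde\nu(P_J^\circ)$. For the two end cells, the same integral is at most $CM^{-\gamma/2}$. The sets $P_J$ have bounded overlap, so $\int_0^1t^{1-\gamma/2}\rho_\delta^2\le C$. By the Cauchy–Schwarz inequality,

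$$\int_B\rho_\delta\le C\lambda(B)^{1/2}\qquad\text{for every measurable }B. \tag{14}$$

Vitali's theorem now gives $\int\rho_\delta\to\int\rho<\infty$.

*Step 2: counting bisections.* We use a standard count of dyadic intervals by levels. Let $I\subset(0,1)$ be a closed interval that occurs in the algorithm. Every bisected interval inside $I$, other than $I$ itself, is a half of a dyadic subinterval $P$ of $I$ with $C|P|\nu(P^\circ)>\delta$, by Lemma 3. Put $Z=C|I|\nu(I^\circ)/\delta$. At level $k$ there are at most $\min\{2^k,2^{-k}Z\}$ such intervals $P$, and these numbers sum to at most $4\sqrt Z$. So there are at most $1+8\sqrt Z$ bisections in $I$.

Call the $n_J$ equal subintervals of the cells *parts*. A part that contains neither $0$ nor $1$ satisfies (12). In a part that contains $0$ or $1$, the interval at that endpoint is bisected at most $C\log(2/\delta)$ times, by the second bound of Lemma 3. The halves that are split off satisfy (12).

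Let $B$ be a union of parts. Since

$$n_J\le1+\frac{\rho_\delta+\eta}{M\sqrt\delta}\qquad\text{on }J, \tag{15}$$

the number of parts in $B$ is at most $M+\delta^{-1/2}\int_B(\rho_\delta+1)$. We sum the bounds $1+8\sqrt Z$, using (12), the Cauchy–Schwarz inequality and (14). The number of bisections in $B$ is then at most

$$M+C\log(2/\delta)+C\delta^{-1/2}\big(\lambda(B)^{1/2}+|B|\big). \tag{16}$$

Since $\lambda$ is finite and absolutely continuous, this is $o(\delta^{-1/2})$ whenever $|B|\to0$.

*Step 3: repairs are rare.* Fix $\varepsilon\in(0,1)$, and call a cell *late* if it is processed with $\eta\ge\varepsilon$. As $R$ never decreases, all late cells come after all other cells. A part of a late cell has length

$$h\le\frac{\sqrt\delta}{\rho_\delta+\varepsilon}.$$

Let $B_\delta$ be the union of the parts of late cells that are bisected. We show that $|B_\delta|\to0$.

The first and last parts of the late cells have total length at most $2M\sqrt\delta/\varepsilon$, which tends to zero. Every other part has two neighbours of its own length when it is created. If such a part contains a given regular point $x$, then by (13) its error is at most

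$$\delta\,\frac{\rho(x)^2+o(1)}{(\rho(x)+\varepsilon+o(1))^2}.$$

This is less than $\delta$ for small $\delta$, and then the part is never bisected. Dominated convergence gives $|B_\delta|\to0$.

By (16), the late cells contribute $o(\delta^{-1/2})$ bisections. So does the last cell that is not late, since its length is $1/M$. Before that cell is processed, $R<\varepsilon\delta^{-1/2}$. The final value of $R$ is therefore at most $(\varepsilon+o(1))\delta^{-1/2}$. Since $\varepsilon$ is arbitrary, $R\sqrt\delta\to0$.

It follows that all margins $\eta$ tend to zero uniformly. By (15), the total number of evaluations is

$$1+\sum_Jn_J+R\ \le\ \Big(\int\rho_\delta+o(1)\Big)\delta^{-1/2}=\Big(\int\rho+o(1)\Big)\delta^{-1/2}.$$

Theorem 2 gives the reverse inequality. $\square$

**Corollary 2.** *Let $y$ be continuous and convex, and also Hölder continuous in the case of the maximum error. Then $\sqrt\delta\,N_*(\delta)\to K_*$. If $y''$ is not zero almost everywhere, Algorithms 2 and 3 use $(1+o(1))N_*(\delta)$ evaluations for their respective error measures.*

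*Proof.* Combine Theorems 2–4, and note that $K_*>0$ under the last assumption. $\square$

Continuity alone is not enough in Theorem 4(b). The function $1/\log x$, with value $0$ at $x=0$, is continuous and convex on $[0,e^{-2}]$ and has $K_\infty=\infty$. By Theorem 2, no choice of nodes makes its maximum error converge quadratically.

## 5 Numerical example

We evaluate our formulas for $y(x)=1/x$ on $[0.2,5]$, the function in Example 5.1 of Siem et al. (2007).

With $\sigma_-=-\infty$ and $\sigma_+=0$, the initial triangle has area $11.52$, as in their Table 1. After nine further evaluations they report the areas $0.37$, $0.23$, $0.23$ and $0.20$ for four adaptive strategies, and $0.82$ for equidistant nodes. By Theorem 1, the nine fixed nodes of Algorithm 1 give an area below $0.213$ for *every* convex function in this triangle.

For this particular function, $K_1^2=\frac12(\log25)^3$ and $K_\infty^2=64/5$. The table lists the coefficient of $\delta^{-1/2}$ in the number of evaluations. It compares proved bounds, rescaled to this interval, and not observed running costs.

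| Error measure | Equidistant bound of Siem et al. | Theorems 3 and 4 (optimal) |
|---|---|---|
| Uncertainty area | 16.96 | 4.08 |
| Maximum error | 75.89 | 3.58 |

## 6 Conclusions and further research

Given an initial triangle of area $A$, the optimal worst-case uncertainty area after $m$ function values is $2A/(m+\sqrt2)^2$, and fixed nodes attain it. For an individual continuous convex function, the optimal number of evaluations is $(K+o(1))\delta^{-1/2}$ with $K$ given by (1), and it can be reached without knowing the function. For the maximum error we proved this under Hölder continuity.

Theorem 1 and Corollary 1 hold uniformly over their classes of functions. Theorems 2–4 concern a fixed function as $\delta\to0$, and their remainder terms depend on that function. When $y''=0$ almost everywhere, they give $o(\delta^{-1/2})$ evaluations but no optimal ratio. We have not determined the exact worst-case maximum error or Hausdorff distance for a finite budget. Inexact function values are another subject for further work.

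## References

Bonito, A., A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and J.W. Siegel (2026). Sampling and reconstruction of convex functions. arXiv:2606.04190.

Burkard, R.E., H.W. Hamacher, and G. Rote (1991). Sandwich approximation of univariate convex functions with an application to separable convex programming. *Naval Research Logistics*, **38**, 911–924.

Fruhwirth, B., R.E. Burkard, and G. Rote (1989). Approximation of convex curves with application to the bicriterial minimum cost flow problem. *European Journal of Operational Research*, **42**, 326–338.

Glinkin, I.A. (1984). Best quadrature formula in the class of convex functions. *Mathematical Notes*, **35**, 368–374.

Guérin, J., P. Marcotte, and G. Savard (2006). An optimal adaptive algorithm for the approximation of concave functions. *Mathematical Programming*, **107**, 357–366.

Guérin, J., P. Marcotte, and G. Savard (2014). Approximation in $p$-norm of univariate concave functions. *Journal of Optimization Theory and Applications*. doi:10.1007/s10957-013-0410-9.

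Ludwig, M. (1999). A characterization of affine length and asymptotic approximation of convex discs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, **69**, 75–78.

McClure, D.E. and R.A. Vitale (1975). Polygonal approximation of plane convex bodies. *Journal of Mathematical Analysis and Applications*, **51**, 326–358.

Novak, E. (1993). Quadrature formulas for convex classes of functions. In *Numerical Integration IV*, pp. 283–296. Birkhäuser.

Rote, G. (1992). The convergence rate of the Sandwich algorithm for approximating convex functions. *Computing*, **48**, 337–361.

Siem, A.Y.D., D. den Hertog, and A.L. Hoffmann (2007). A method for approximating univariate convex functions using only function value evaluations. CentER Discussion Paper 2007-67, Tilburg University.

Simchowitz, M., K. Jamieson, J.W. Suchow, and T.L. Griffiths (2018). Adaptive sampling for convex regression. arXiv:1808.04523.
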